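\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\bc{\mathbf{c}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bs{\mathbf{s}}\def\bv{\mathbf{v}}\def\bG{\mathbf{G}}\def\bth{\bm{\theta}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}\def\1{\mathbf{1}}
\def\calC{\mathcal{C}}\def\Err{\mathsf{Err}}\def\Reg{\mathsf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Group Conditional Online Conformal Prediction\\ Beyond the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals for a changing data stream should cover at the nominal rate on every subpopulation of interest. On large families of overlapping groups, existing online conformal methods guarantee a coverage error of order $T^{-1/2}$ after $T$ rounds. We determine how much better one can do. Consider a family, possibly infinite, in which any $n$ groups produce $O(n^d)$ membership patterns, such as all halfspaces or all balls in $d$ features. The scores are arbitrary, and the law of the features may be chosen adaptively, subject to a bounded density with respect to a known reference law. For every $d\ge4$, an average excess quantile loss of $\varepsilon$ suffices for coverage error $T^{-1/2}(\varepsilon^2T)^{-1/(2d)}$ on all groups of constant frequency at once, up to logarithmic factors. For halfspaces this whole tradeoff is optimal, even on i.i.d.\ data of known law. The formula fails for $d\le2$, but every family of finite VC dimension admits a rate polynomially faster than $T^{-1/2}$. Our algorithm is deterministic and has no learning rate. It is not computationally efficient.
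\end{abstract}

\tableofcontents

\section{Introduction}

A prediction interval used in a hospital or a bank should be reliable for each kind of person it is applied to. The relevant groups are rarely a short list fixed in advance. An auditor may ask about any age range, or about everyone above any threshold of any linear risk score.

Online conformal prediction (OCP) controls the fraction of covered labels on streams that need not be exchangeable \citep{gibbs}. Group-conditional OCP (G-OCP) does so within each of $k$ overlapping groups \citep{bastani,ramalingam}. \citet{pogo} recently introduced POGO, a G-OCP algorithm that has no learning rate and whose coverage error on frequent groups is $O(\sqrt{\ln(kT)/T})$. They ask whether stronger group guarantees are possible. The one faster rate in their comparison is $2^k/T$ \citep{lyu}, which helps only after exponentially many rounds.

The rate $T^{-1/2}$ is a natural barrier. It is the error of an oracle that knows the conditional quantile of every score, because the oracle's misses are independent coin flips. To do better, an algorithm must make its misses cancel within all groups at once. It must do so without sacrificing the quality of its intervals, and on a stream that can react to its earlier outputs.

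We show that this is possible, even for infinitely many groups, when the features have a bounded conditional density. No assumption is made on how the scores evolve.

\paragraph{Contributions.} Say that a family has dimension $d$ if any $n$ of its groups produce $O(n^d)$ membership patterns. Up to logarithmic factors, we prove the following.
\begin{enumerate}
\item We introduce {\bf Pr}oxies for {\bf O}nline {\bf G}roup C{\bf o}nformal (PROGO), which wraps any base predictor of the radius. For $d\ge4$ it has coverage error $T^{-1/2}(\varepsilon^2T)^{-1/(2d)}$ at average excess quantile loss $\varepsilon$, for any $\varepsilon\in[T^{-1/2},1]$. It improves polynomially on $T^{-1/2}$ for every family of finite VC dimension (Theorem~\ref{thm:main}).
\item For halfspaces, no algorithm achieves a better tradeoff, even on i.i.d.\ data of known law (Theorem~\ref{thm:lower}). So for $d\ge4$, arbitrary scores and adaptive feature shift do not change the minimax rate.
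\item For $d\le2$ the same tradeoff is unattainable (Theorem~\ref{thm:lowdim}). The best possible exponent is determined for $d=1$ and for every integer $d\ge4$. For $d=2$ and $d=3$ we leave gaps of $1/42$ and $1/33$ in the exponent.
\end{enumerate}

\subsection{Related Work}

Our results connect two lines of research: G-OCP and discrepancy theory.

\paragraph{Group-conditional OCP.} GCACI \citep{ramalingam,geq} runs gradient descent on a radius that is linear in the group memberships, and \citet{lyu} normalize its update. POGO replaces gradient descent by one betting game per group, extending the marginal method of \citet{liu}. We keep its linear radii and its comparison of upper and lower bounds on wealth. \citet{gui} study what enforcing long-run marginal coverage costs on i.i.d.\ data. Our lower bound addresses a related question for families of groups.

\paragraph{Discrepancy.} When $T$ points are known in advance, they can be signed so that every group in a family of dimension $d>1$ has imbalance $O(T^{1/2-1/(2d)}\sqrt{\ln T})$ \citep{mww}. This exponent is optimal for halfspaces \citep{alexander}. Online signing and thinning are well studied for inputs that are i.i.d.\ or fixed in advance \citep{dwivedi,bansal,als}. Against adaptive inputs, order $\sqrt T$ is unavoidable even for planar vectors \citep{spencer}. We use the smoothed adaptive model of \citet{hrs}. They obtain polylogarithmic vector discrepancy when each input law is also isotropic, and show that smoothness alone does not suffice for that. Membership vectors need not be isotropic, and we assume nothing of the kind.

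Convex sets that a player can avoid leaving are a classical tool in balancing games \citep{barany}. Our construction of such sets starts from a density that changes little under translation, and passes to a set with small boundary relative to its size. These ingredients appear in the offline work of \citet{gfl}. To our knowledge, two further steps are new: obtaining a guarantee at \emph{every} point of the set (Lemma~\ref{lem:polytope}), and transferring it from finite samples to the population (Proposition~\ref{prop:reserve}).

\section{Problem Setting}

Fix $\alpha\in(0,1/2]$ and a horizon $T\ge2$. In round $t$ the learner sees features $X_t\in\mathcal X$ and a \emph{base radius} $b_t\in[0,1]$, which may come from any forecaster. It outputs a radius $\tau_t\in\R$ and then sees the non-conformity score $S_t\in[0,1]$. The label is covered when $S_t\le\tau_t$. The score may depend on everything before it, including $\tau_t$.\footnote{The coverage results extend to arbitrary nonnegative scores through the map $S\mapsto S/(1+S)$. A radius $\tau_t\ge1$ then means an infinite interval.}

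\paragraph{Coverage and efficiency.} Let $\calC$ be a family of groups $c:\mathcal X\to\{0,1\}$, and define
\begin{equation}
Z_t=\1\{S_t>\tau_t\}-\alpha,\qquad
\Err_t=\sup_{c\in\calC}\Big|\sum_{i=1}^tZ_i\,c(X_i)\Big|.
\end{equation}
We assume that such suprema are measurable. A group with $T_c$ members has empirical coverage within $\Err_T/T_c$ of $1-\alpha$. We call $\Err_T/T$ the \emph{coverage rate}.

Coverage alone can be achieved with useless intervals, so we also compare with the base radii in the quantile loss $l(\tau,S)=\max\{(1-\alpha)(S-\tau),\alpha(\tau-S)\}$. With $\bar\tau_t$ the projection of $\tau_t$ onto the score range $[0,1]$, let
\begin{equation}
\Reg_T=\sum_{t=1}^T\big[l(\bar\tau_t,S_t)-l(b_t,S_t)\big].
\end{equation}

\paragraph{Families of groups.} The family $\calC$ has \emph{dimension $d\ge1$} if there is a constant $A$ such that, for all $n\ge1$ and $c_1,\dots,c_n\in\calC$, the vector $(c_1(x),\dots,c_n(x))$ takes at most $An^d$ values. In other words, the dual shatter function is $O(n^d)$. Halfspaces, balls and boxes in $\R^d$ have dimension $d$. A family has finite dimension exactly when it has finite VC dimension \citep{assouad}.

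\paragraph{Smooth streams.} Fix a reference law $\mu$ on $\mathcal X$, known to the learner. A stream is \emph{$\sigma$-smooth} if, given the entire past, the law of $X_t$ has density at most $1/\sigma$ with respect to $\mu$. This law may change in every round, in response to earlier intervals.

Some assumption of this kind is necessary. For half-lines in $[0,1]$, an unrestricted stream can use bisection to place all misses to the left of all covers, which forces $\Err_T\ge\alpha T/2$.

\paragraph{Notation.} We write $a\lesssim b$ if $a\le C(\ln 2T)^Cb$, where $C$ depends only on $A$ and $d$. By Lemma~\ref{lem:net}, it is enough to control a finite net $c_1,\dots,c_k\in\calC$ with $\ln k\lesssim1$. A \emph{pattern} is a value $\bc\in\{0,1\}^k$ of $(c_1,\dots,c_k)$. We write $\bc_t$ for the pattern of $X_t$, and also use $\mu$ for the induced law on patterns.

\section{Group Coverage via Wealth}

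We first recall the mechanism behind POGO, in a form that suits our purposes. The vector of group errors is $\bG_t=\sum_{i\le t}Z_i\bc_i$. One bettor per group wagers on $Z_t$, and the radius is the sum of the active stakes. A large positive stake forces a cover and a large negative one forces a miss, so the bettors win at most a constant per round. On the other hand, their total wealth is exponentially large if some group error is large.

We represent total wealth by a hyperbolic cosine potential, of a kind familiar in unconstrained online learning \citep{mcmahan}:
\begin{equation}\label{eq:H}
H_V(\by)=\frac1{kV^2}\sum_{j=1}^k\cosh\big(y_j/\sqrt V\big),\qquad V\ge4.
\end{equation}
The stakes are $\nabla H_V(\by)$, and $V$ is a \emph{clock}. Let $w$ be the probability vector of wealth shares, $w_j\propto\cosh(y_j/\sqrt V)$, and put $\|\bz\|_w=\sum_jw_j|z_j|$. Lemma~\ref{lem:wealth} shows that for $\bz\in[-1,1]^k$,
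\begin{equation}\label{eq:wealth}
H_{V+\delta}(\by+\bz)\le H_V(\by)+\ip{\nabla H_V(\by)}{\bz}
\qquad\text{whenever }\delta\ge\|\bz\|_w.
\end{equation}
If the wealth and the clock are polynomial in $T$, then $\|\by\|_\infty\lesssim\sqrt V$. Taking $\bz=Z_t\bc_t$ can advance the clock by a constant in each round, and this gives the square-root rate. We will slow the clock by passing much shorter vectors to the bettors.

\section{Faster Group Coverage via Reserves \& Proxies}

PROGO splits the error as $\bG_t=\bx+\by$. The part $\by$ belongs to the bettors. The part $\bx$ is a \emph{reserve}, confined to a bounded set by a convex potential $F$. Each pattern $\bc$ has a nearby \emph{proxy} $\tilde\bc$. The reserve absorbs $Z_t\tilde\bc_t$, and only the remainder $Z_t(\bc_t-\tilde\bc_t)$ advances the clock.

The cost of a move in the reserve is its second difference
\[
\Gamma_F(\bx,\bz)=F(\bx+\bz)+F(\bx-\bz)-2F(\bx).
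\]
A round with a large stake $\ip{\bth}{\bc}$ has a forced outcome, which lowers the potential in proportion to the stake. So the second difference only has to be small relative to $1+|\ip{\bth}{\bc}|$. Because the stream is adaptive, this has to hold at every state. The next result provides such a potential. For $\varepsilon\in[T^{-1/2},1]$, set
\begin{equation}\label{eq:Delta}
\Delta=\max\big\{(\varepsilon^2T)^{-1/d},\;T^{-d/(4d-1)}\big\}\in[T^{-1/3},1].
\end{equation}

\begin{proposition}[Reserve and proxies]\label{prop:reserve}
There is a polyhedral convex function $F:\R^k\to[0,\infty]$ with $F(0)=0$, finite only at points with $\|\bx\|_\infty\lesssim\sqrt{T\Delta}$, that has the following property. Let $F(\bx)<\infty$, let $\bth\in\partial F(\bx)$ with $\|\bth\|_1\le4T$, and let $w$ be a probability vector. Then each pattern $\bc$ can be assigned a proxy $\tilde\bc\in[0,1]^k$ such that
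\[
\lambda(\bc):=\frac{\Gamma_F(\bx,\tilde\bc)}{1+|\ip{\bth}{\bc}|}\le1,\qquad
\E_{\mu}\,\lambda(\bc)\lesssim\varepsilon,\qquad
\E_{\mu}\|\bc-\tilde\bc\|_w\lesssim\Delta.
\]
\end{proposition}

The proof has two steps. First, for any finite sample of patterns, we build a potential that is nearly flat along most sample points at every state. Second, we average these potentials over \emph{all} samples from $\mu$, by taking a Minkowski average of their epigraphs. All components of this average share the subgradient $\bth$, so $\bth$ is fixed while the sample is random. A new pattern can therefore borrow flat directions from sample points that are close to it and have a stake of similar size.

\subsection{Group Conditional Online Conformal via PROGO}

\begin{algorithm}[t]
\caption{Proxies for Online Group Conformal (PROGO)}\label{alg}
\textbf{Input:} Level $\alpha$, horizon $T$, efficiency budget $\varepsilon$, family $\calC$, reference law $\mu$.\\
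\textbf{Initialize:} Net from Lemma~\ref{lem:net}, $F$ from Proposition~\ref{prop:reserve}, $\bG_0\gets0$, $V_0\gets4$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Choose $\bx$ minimizing $F(\bx)+H_{V_{t-1}}(\bG_{t-1}-\bx)$ and set $\by\gets\bG_{t-1}-\bx$
\STATE Set stakes $\bth_t\gets\nabla H_{V_{t-1}}(\by)$ and shares $w_j\propto\cosh(y_j/\sqrt{V_{t-1}})$
\STATE Observe $(X_t,b_t)$ and output $\tau_t\gets b_t+\ip{\bth_t}{\bc_t}$
\STATE Observe $S_t$ and update $\bG_t\gets\bG_{t-1}+Z_t\bc_t$
\STATE With $\tilde\bc_t$ the proxy of $\bc_t$ for $(\bx,\bth_t,w)$, update $V_t\gets V_{t-1}+\|\bc_t-\tilde\bc_t\|_w$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} rebalances the two parts of the error in each round and adds the resulting stakes to the base radius.

\begin{theorem}[PROGO guarantee]\label{thm:main}
Let $\calC$ have dimension $d\ge1$ and let $\varepsilon\in[T^{-1/2},1]$. For every $\sigma\in(0,1]$ and every $\sigma$-smooth stream, with arbitrary scores and base radii, PROGO satisfies
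\[
\E\max_{t\le T}\Err_t\lesssim\sqrt{T\Delta/\sigma},\qquad
\E\,\Reg_T\lesssim\varepsilon T/\sigma.
\]
If $d\ge4$, the first bound equals $\sqrt{T/\sigma}\,(\varepsilon^2T)^{-1/(2d)}$.
\end{theorem}

Table~\ref{tab} compares this guarantee with POGO's and with the lower bounds of Section~\ref{sec:lower}. In the discussion below, $\sigma$ and $\alpha$ are fixed.

\begin{table}[t]
\centering
\caption{Coverage rate $\E\,\Err_T/T$ for halfspaces in $[0,1]^d$ on $\sigma$-smooth streams, for fixed $\sigma\le1/2$ and omitting logarithms.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\
\midrule
POGO on a net \citep{pogo} & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/2}$ & $T^{-1/2}$\\
PROGO, with $\E\,\Reg_T\le o(T)$ & $T^{-2/3}$ & $T^{-9/14}$ & $T^{-7/11}$ & $T^{-1/2-1/(2d)}$\\
Lower bound for every algorithm & $T^{-2/3}$ & $T^{-2/3}$ & $T^{-2/3}$ & $T^{-1/2-1/(2d)}$\\
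\bottomrule
\end{tabular}
\end{table}

\paragraph{Varying $\varepsilon$.} At $\varepsilon=T^{-1/2}$, both the error and the regret are of order $\sqrt T$. Every polynomially larger budget gives a polynomially better coverage rate, whatever the value of $d$. Taking $\varepsilon$ to be a sufficiently large negative power of $\ln T$ makes the average regret vanish and gives the rates in Table~\ref{tab}.

\paragraph{Rare groups and non-smooth streams.} Our bound is the same for all groups, whereas POGO's scales with $\sqrt{T_c}$. POGO's is therefore better for groups with fewer than about $T\Delta$ members. Since $V_T\le T+4$ always, the proof also shows that PROGO has error $\lesssim\sqrt T$ on the groups of its net on every stream, smooth or not.

\paragraph{Online discrepancy.} Take $\alpha=1/2$, $\varepsilon=1$ and $S_t=b_t=1/2$. Then $2Z_t$ is a sign chosen online for $X_t$. For $d\ge4$, these signs have expected discrepancy $\lesssim\sigma^{-1/2}T^{1/2-1/(2d)}$ against a smoothed adaptive adversary. Up to logarithms, this is the offline bound of \citet{mww}.

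\subsection{Implementation Details}

PROGO does not use $\sigma$. The input $\varepsilon$ selects a point on the tradeoff and need not be tuned to the stream. Each round solves a finite-dimensional convex program. However, $F$ is assembled from exponentially many polytopes, and we do not know how to evaluate it in polynomial time. The theorem identifies the achievable rates and does not yet give a practical method.

\subsection{Alternative Naive Approaches}

One could partition $\mathcal X$ into small cells and run a marginal method in each. This controls the total error of a cell, but not the error of the part of a cell that lies inside a group. An adaptive stream can send points to one side of the group boundary when a miss is due, and to the other side when a cover is due. One could also round each pattern to a fixed representative and use that as its proxy. But the representative may have a large stake while the pattern has a small one, and then nothing pays for the second difference. This is why our proxies depend on the current stakes and wealth shares.

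\section{Lower Bounds}\label{sec:lower}

In this section $d$ is an integer, $\mu$ is uniform on $[0,1]^d$, and $\calC$ consists of all closed halfspaces. Algorithms may be randomized and may parameterize the radius in any way. The constant $\kappa>0$ depends only on $d$ and $\alpha$.

\begin{theorem}[Optimality of the tradeoff]\label{thm:lower}
For every $T\ge2$ there is an i.i.d.\ stream with $X_t\sim\mu$, in which $b_t$ is the true conditional $(1-\alpha)$-quantile of $S_t$, such that the following holds. For every $\varepsilon\ge T^{-1/2}$, every algorithm with $\E\,\Reg_T\le\varepsilon T$ has
\[
\E\,\Err_T\ge\kappa\sqrt T\,\big(\min\{T,\;\varepsilon^2T\ln^2T\}\big)^{-1/(2d)}.
\]
\end{theorem}

For fixed $\sigma$, this matches Theorem~\ref{thm:main} up to logarithms whenever the first term of \eqref{eq:Delta} is the larger one. That covers all budgets when $d\ge4$, and the budgets with $\varepsilon^2T\le T^{d^2/(4d-1)}$ when $d\le3$. Without the regret constraint, the bound is essentially that of \citet{alexander}.

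\begin{theorem}[A limit in low dimension]\label{thm:lowdim}
For every algorithm, every $T\ge2$ and every rule for generating scores, there is a $\frac12$-smooth stream on which $\E\,\Err_T\ge\kappa T^{1/3}$.
\end{theorem}

Since $1/2-1/(2d)<1/3$ for $d\le2$, the second term of \eqref{eq:Delta} cannot be dropped in those dimensions.

\section{Conclusion}

When features have a bounded conditional density, group coverage can converge faster than the sampling noise of an oracle, on every VC family and for arbitrary scores. For halfspaces in four or more features, the optimal tradeoff between coverage and quantile loss is the same as for i.i.d.\ data. Several questions remain. We expect, but have not proved, that $T^{-2/3}$ is the optimal rate for $d=2$ and $d=3$. We have not determined the optimal dependence on $\sigma$, or the rate when $\mu$ is unknown. For applications, the main task is to find a reserve potential that can be evaluated efficiently.

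\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $W_t=\min_{\bx}\{F(\bx)+H_{V_t}(\bG_t-\bx)\}$. Then $W_t\ge0$ and $W_0\le1$. We show by induction that $W_t\le1+3t$.

Consider round $t$, with $\bx,\by,w$ as in Algorithm~\ref{alg}. Optimality of $\bx$ gives $\bth_t\in\partial F(\bx)$, and Lemma~\ref{lem:wealth} gives $\|\bth_t\|_1\le W_{t-1}\le4T$. So Proposition~\ref{prop:reserve} applies and the proxy is defined. Write $\lambda_t=\lambda(\bc_t)$ and $u_t=\ip{\bth_t}{\bc_t}$.

The function $z\mapsto F(\bx+z\tilde\bc_t)-F(\bx)-z\ip{\bth_t}{\tilde\bc_t}$ is convex and nonnegative. It vanishes at $0$, and its values at $\pm1$ sum to $\lambda_t(1+|u_t|)$. Hence
\[
F(\bx+Z_t\tilde\bc_t)\le F(\bx)+Z_t\ip{\bth_t}{\tilde\bc_t}+|Z_t|\lambda_t(1+|u_t|).
\]
By \eqref{eq:wealth},
\[
H_{V_t}\big(\by+Z_t(\bc_t-\tilde\bc_t)\big)\le H_{V_{t-1}}(\by)+Z_t\ip{\bth_t}{\bc_t-\tilde\bc_t}.
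\]
The two arguments on the left sum to $\bG_t$. Therefore
\[
W_t-W_{t-1}\le Z_tu_t+|Z_t|\lambda_t(1+|u_t|).
\]
If $\tau_t>1$ then $Z_t<0$, and if $\tau_t<0$ then $Z_t>0$. So $Z_tu_t=Z_t(\bar\tau_t-b_t)-|Z_t||\tau_t-\bar\tau_t|$. Also $|u_t|\le1+|\tau_t-\bar\tau_t|$. Using $\lambda_t\le1$, we obtain
\begin{equation}\label{eq:step}
W_t-W_{t-1}\le Z_t(\bar\tau_t-b_t)+2\lambda_t\le3,
\end{equation}
which completes the induction.

The triple $(\bx,\bth_t,w)$ is determined before $X_t$ is drawn. Smoothness and Proposition~\ref{prop:reserve} therefore give
\begin{equation}\label{eq:means}
\E\lambda_t\lesssim\varepsilon/\sigma,\qquad \E[V_t-V_{t-1}]\lesssim\Delta/\sigma.
\end{equation}

\emph{Regret.} The number $-Z_t$ is a subgradient of $l(\cdot,S_t)$ at $\bar\tau_t$. By \eqref{eq:step},
\[
\Reg_T\le-\sum_tZ_t(\bar\tau_t-b_t)\le1+2\sum_t\lambda_t,
\]
and \eqref{eq:means} gives the claim.

\emph{Coverage.} Let $\bx$ attain $W_t$. Since $H_{V_t}(\bG_t-\bx)\le4T$ and $\cosh a\ge e^{|a|}/2$,
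\[
\|\bG_t\|_\infty\le\|\bx\|_\infty+\sqrt{V_t}\,\ln(8kTV_t^2)\lesssim\sqrt{T\Delta}+\sqrt{V_T},
\]
where we used $V_t\le V_T\le T+4$. By Jensen's inequality and \eqref{eq:means}, $\E\max_t\|\bG_t\|_\infty\lesssim\sqrt{T\Delta/\sigma}$. If $\sigma\ge T^{-2}$, Lemma~\ref{lem:net} extends this bound to all of $\calC$. If $\sigma<T^{-2}$, it follows from $\Err_t\le T$.

Finally, if $d\ge4$ then $d/(4d-1)>1/d$, so the first term of \eqref{eq:Delta} is the larger one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reserve}}

\begin{proof}
\emph{Construction.} Let $\beta=1/2-1/(2d)$. A \emph{level} is a number $p\in\{1,1/2,1/4,\dots\}$ with $p\ge\Delta$. There are $\lesssim1$ levels. For each level set
\[
n_p=\lceil p/\Delta\rceil,\qquad m_p=\lceil n_p^d/p\rceil,\qquad h_p=\tfrac12\min\{p,\varepsilon\}.
\]
Then $m_p\le2^{d+1}p^{d-1}\Delta^{-d}\le2^{d+1}T$. Let $\bs=(\bc^1,\dots,\bc^{m_p})$ be an i.i.d.\ sample of patterns from $\mu$, and let $F_{p,\bs}$ be the function from Lemma~\ref{lem:sample} with $h=h_p$. Define
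\begin{equation}\label{eq:F}
F(\bx)=\min\Big\{16\sum_p\E_{\bs}F_{p,\bs}(\bx_{p,\bs})\;:\;16\sum_p\E_{\bs}\,\bx_{p,\bs}=\bx\Big\}.
\end{equation}
The minimum is over one vector for each level and each sample of positive probability. There are finitely many of these, so $F$ is polyhedral, convex and nonnegative, and $F(0)=0$.

\emph{Size of the domain.} By Lemma~\ref{lem:sample}, it suffices to show that $m_p^\beta/\varepsilon$ and $m_p^\beta/p$ are both $\lesssim\sqrt{T\Delta}$. Since $\Delta\ge(\varepsilon^2T)^{-1/d}$,
\[
m_p^\beta/\varepsilon\lesssim\Delta^{-(d-1)/2}/\varepsilon\le\sqrt{T\Delta}.
\]
Next, $m_p^\beta/p\lesssim p^{(d-1)\beta-1}\Delta^{-d\beta}$, which is monotone in $p\in[\Delta,1]$. The preceding display bounds its value at $p=1$. Its value at $p=\Delta$ is $\Delta^{-\beta-1}$. This is at most $\sqrt{T\Delta}$, because $\Delta\ge T^{-d/(4d-1)}=T^{-1/(2\beta+3)}$.

\emph{A common subgradient.} Fix $\bx,\bth,w$ as in the statement, and fix a minimizer in \eqref{eq:F}. Perturb one component, of weight $\pi=16\Pr(\bs)$, by a vector $\bz$. This gives
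\[
\pi\ip{\bth}{\bz}\le F(\bx+\pi\bz)-F(\bx)\le\pi\big[F_{p,\bs}(\bx_{p,\bs}+\bz)-F_{p,\bs}(\bx_{p,\bs})\big].
\]
Hence $\bth\in\partial F_{p,\bs}(\bx_{p,\bs})$ for every $p$ and $\bs$. Write $r(\bc)=1+|\ip{\bth}{\bc}|$, which lies in $[1,1+4T]$.

\emph{Cells at one level.} Fix $p$. For each sample, define
\[
\lambda_i=\min\big\{1,\;\Gamma_{F_{p,\bs}}(\bx_{p,\bs},\bc^i)/r(\bc^i)\big\}.
\]
By Lemma~\ref{lem:sample}, $\sum_i\lambda_i\lesssim m_ph_p$ for every $\bs$.

Take the partition of Lemma~\ref{lem:cells} with $n=n_p$, and refine it by the value of $\lfloor\log_2r\rfloor$. This gives $\lesssim n_p^d$ cells, each of diameter $\lesssim\Delta/p$ in $\|\cdot\|_w$. On each cell, $r$ varies by a factor of at most $2$. The cells do not depend on $\bs$. For a cell $P$, let
\[
N_P=m_p\,\mu(P),\qquad \Lambda_P=\frac1{N_P}\E_{\bs}\sum_i\lambda_i\1\{\bc^i\in P\},
\]
with $\Lambda_P=0$ if $N_P=0$. Then
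\begin{equation}\label{eq:cellcost}
\sum_P\mu(P)\Lambda_P\lesssim h_p.
\end{equation}
Call $P$ \emph{served} if $N_P\ge1$ and $\Lambda_P\le1/4$. By \eqref{eq:cellcost} and Markov's inequality,
\begin{equation}\label{eq:unserved}
\mu(\text{patterns not served at level }p)\lesssim n_p^d/m_p+h_p\lesssim p.
\end{equation}

\emph{The proxy of a served cell.} Let $M$ be the number of sample points in $P$. Put $I=\{i:\bc^i\in P,\ \lambda_i<1\}$ if $M\le8N_P$, and $I=\emptyset$ otherwise. The variable $M$ is binomial with mean $N_P\ge1$, so $\E M^2\le2N_P^2$ and $\E[M\1\{M>8N_P\}]\le N_P/4$. It follows that
\[
\E|I|\ge N_P-N_P\Lambda_P-N_P/4\ge N_P/2.
\]
Define
\[
\bz_{\bs}=\frac1{16\,\E|I|}\sum_{i\in I}\bc^i,\qquad \tilde\bc_P=16\,\E_{\bs}\bz_{\bs}.
\]
The vector $\tilde\bc_P$ is a convex combination of patterns in $P$. So $\|\bc-\tilde\bc_P\|_w\lesssim\Delta/p$ for all $\bc\in P$.

The coefficients in $\bz_{\bs}$ sum to at most $1$. The map $\bz\mapsto\Gamma_{F_{p,\bs}}(\bx_{p,\bs},\bz)$ is convex and vanishes at $0$. Shifting the level-$p$ components in \eqref{eq:F} by $\pm\bz_{\bs}$ therefore gives, for all $\bc\in P$,
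\begin{equation}\label{eq:proxycost}
\Gamma_F(\bx,\tilde\bc_P)\le16\,\E_{\bs}\Gamma_{F_{p,\bs}}(\bx_{p,\bs},\bz_{\bs})
\le\frac{\E\sum_{i\in I}\lambda_i\,r(\bc^i)}{\E|I|}\le4\Lambda_P\,r(\bc).
\end{equation}

\emph{Combining the levels.} Give each pattern the proxy of its cell at the largest level where it is served. If it is never served, let $\tilde\bc=0$, so that $\lambda(\bc)=0$ and $\|\bc-\tilde\bc\|_w\le1$. By \eqref{eq:proxycost}, $\lambda\le1$ everywhere. Summing \eqref{eq:cellcost} over levels gives $\E_\mu\lambda\lesssim\varepsilon$.

The patterns that use level $p$ have mass $\lesssim p$. This is trivial for $p=1$, and otherwise follows from \eqref{eq:unserved} at level $2p$. The smallest level is below $2\Delta$, so the patterns that are never served have mass $\lesssim\Delta$. Hence $\E_\mu\|\bc-\tilde\bc\|_w\lesssim\sum_pp\cdot(\Delta/p)+\Delta\lesssim\Delta$.
\end{proof}

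\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Constants in this proof depend only on $d$ and $\alpha$. Let $L=2\ln T$ and $b_t=1/2$. Draw $S_t\in[0,1]$ independently of $X_t$, with
\[
\Pr(S_t\le s)=1-\alpha+g(s),\qquad g(s)=\alpha\,\frac{\sinh(L(s-1/2))}{\sinh(L/2)},\qquad s\in[0,1].
\]
The variables $\xi_t=\1\{S_t>1/2\}-\alpha$ are centered, i.i.d.\ and independent of the features. Let $D$ be the number of rounds with $Z_t\ne\xi_t$.

\emph{Low regret allows few changes.} Given $\tau_t$, the expected excess loss in round $t$ is
\[
\int_{1/2}^{\bar\tau_t}g(s)\,ds=\alpha\,\frac{\cosh(L(\bar\tau_t-1/2))-1}{L\sinh(L/2)}
\ge\frac{|g(\bar\tau_t)|}{L}-\frac{\alpha}{L\sinh(L/2)}.
\]
Also $\Pr(Z_t\ne\xi_t\mid\tau_t)\le|g(\bar\tau_t)|/\alpha$. This includes the case $\tau_t<0$, since $|g(0)|=\alpha$. As $\sinh(L/2)\ge T/3$, we get
\[
\E D\le(L/\alpha)\,\E\,\Reg_T+3\le C_1\varepsilon T\ln T.
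\]

\emph{A bound for every algorithm.} Apply Lemma~\ref{lem:fourier} with $n=\lceil T^{1/d}\rceil^d$ subcubes. With probability at least $2^{-d}/e$, a given $X_t$ is alone in its subcube $Q$ and has $\varphi_Q(X_t)=1$. Each such point contributes at least $\alpha$ to the left side of \eqref{eq:fourier}. Hence
\begin{equation}\label{eq:offline}
\E\,\Err_T\ge\kappa_0\sqrt T\cdot T^{-1/(2d)}.
\end{equation}

\emph{A bound under the regret constraint.} Suppose there are $n\le T$ subcubes, and put $Y_Q=\sum_t\xi_t\varphi_Q(X_t)$. Then $\E Y_Q^2\ge\alpha(1-\alpha)2^{-d}T/n$ and $\E Y_Q^4\le4(T/n)^2$. By H\"older's inequality,
\[
\E|Y_Q|\ge(\E Y_Q^2)^{3/2}(\E Y_Q^4)^{-1/2}\ge\kappa_1\sqrt{T/n}.
\]
The functions $\varphi_Q$ have disjoint supports and $|Z_t-\xi_t|\le1$, so
\[
\E\sum_Q\Big|\sum_tZ_t\varphi_Q(X_t)\Big|\ge\kappa_1\sqrt{nT}-\E D.
\]
Choose $n$ to be the least $d$-th power with $\kappa_1\sqrt{nT}\ge2C_1\varepsilon T\ln T$. Then $n\le C_2\varepsilon^2T\ln^2T$. If $n\le T$, Lemma~\ref{lem:fourier} gives $\E\,\Err_T\ge\kappa_2\sqrt T\,n^{-1/(2d)}$. If $n>T$, a bound of the same form follows from \eqref{eq:offline}. Together with \eqref{eq:offline}, this proves the theorem.
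\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowdim}}

\begin{proof}
We adapt the nearly orthogonal adversary of \citet{spencer} and \citet{hrs}. Only the first feature $x$ is used, and the others are drawn uniformly. Let
\[
\bv(x)=(\cos4\pi x,\sin4\pi x)\1\{x\le1/2\},\qquad \mathbf U_t=\sum_{i\le t}Z_i\bv(X_i).
\]
Each coordinate of $\bv$ is an integral of indicators $\1\{x\le s\}$ against a signed measure of total variation at most $5$. So $\|\mathbf U_T\|_2\le10\,\Err_T$.

Put $B=\alpha T^{1/3}/10$ and $h=\alpha/(16\pi B)\le1/4$. Suppose $\|\mathbf U_{t-1}\|_2\le B$. The function $\ip{\mathbf U_{t-1}}{\bv(x)}$ has a zero in $[0,1/4]$ and is $4\pi B$-Lipschitz on $[0,1/2]$. Its absolute value is therefore at most $\alpha/4$ on some interval $J_t\subset[0,1/2]$ of length $h$. Draw $x$ with density $\1_{J_t}+2(1-h)\1_{(1/2,1]}$. Once $\|\mathbf U_{t-1}\|_2>B$, draw $x$ uniformly from $(1/2,1]$, so that $\mathbf U$ never changes again. All these densities are at most $2$.

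Whenever $x\in J_t$, the quantity $\|\mathbf U\|_2^2$ grows by at least $Z_t^2-|Z_t|\alpha/2\ge\alpha^2/2$. In other rounds it is unchanged. Hence
\[
\Pr(\|\mathbf U_T\|_2>B)\ge\Pr\big(\mathrm{Bin}(T,h)>T^{2/3}/50\big).
\]
Since $Th\ge T^{2/3}/6$, the Paley--Zygmund inequality bounds this probability below by a positive absolute constant.
\end{proof}

\section{Useful Lemmas and Inequalities}

\subsection{A polytope that one is rarely forced to leave}

\begin{lemma}\label{lem:polytope}
Let $h\in(0,1/2]$. Let $\Omega\subset\R^n$ be a bounded convex set of standard Gaussian measure at least $1-h$. Let $\bv$ be a random vector with finitely many values, all in $\mathbb Q^n$ and of Euclidean norm at most $h$. Then there is a nonempty polytope $K\subset\Omega$ such that, for every $\bx\in K$,
\[
\Pr(\bx+\bv\notin K\text{ and }\bx-\bv\notin K)\le12h.
\]
\end{lemma}

\begin{proof}
For a finite set $\mathcal A\subset\R^n$, define its boundary size by
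\[
\operatorname{bd}(\mathcal A)=\E\,\big|\{\by\in\mathcal A:\by-4\bv\notin\mathcal A\}\big|.
\]

\emph{A set with small boundary.} Let $\phi$ be the standard Gaussian density and $f=\phi\1_\Omega$. Pointwise,
\[
\big(f(\by)-f(\by-4\bv)\big)_+\le\big(\phi(\by)-\phi(\by-4\bv)\big)_++\phi(\by-4\bv)\1\{\by-4\bv\notin\Omega\}.
\]
The integral of the right side is at most $4h/\sqrt{2\pi}+h\le3h\le6h\int f$.

Choose a lattice $\mathcal L=q^{-1}\mathbb Z^n$ that contains all values of $\bv$, and let $\mathcal A_{\bz,a}=\{\by\in\bz+\mathcal L:f(\by)>a\}$. Integrate over $a>0$ and over $\bz$ in a fundamental cell of $\mathcal L$. The integral of $|\mathcal A_{\bz,a}|$ is $\int f$. The integral of $\operatorname{bd}(\mathcal A_{\bz,a})$ is $\E\int(f(\by)-f(\by-4\bv))_+\,d\by$. Therefore some nonempty finite set $\mathcal A\subset\Omega$ satisfies $\operatorname{bd}(\mathcal A)\le6h|\mathcal A|$. Take such a set that is minimal under inclusion, and let $K$ be its convex hull.

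\emph{Vertices.} Let $\by$ be a vertex of $K$. Call it \emph{isolated} for $\bv$ if neither of $\by\pm4\bv$ lies in $\mathcal A$. For $\bv\ne0$, deleting $\by$ changes the count in $\operatorname{bd}$ by
\[
\1\{\by+4\bv\in\mathcal A\}-\1\{\by-4\bv\notin\mathcal A\}.
\]
Since $\by$ is a vertex, its two neighbors cannot both lie in $\mathcal A$. So the change is $-1$ if $\by$ is isolated and $0$ otherwise. This description is also correct for $\bv=0$. By minimality, $\operatorname{bd}(\mathcal A\setminus\{\by\})\ge6h(|\mathcal A|-1)$, and hence
\[
\Pr(\by\text{ is isolated})=\operatorname{bd}(\mathcal A)-\operatorname{bd}(\mathcal A\setminus\{\by\})\le6h.
\]

\emph{Other points.} Write $\bx\in K$ as a convex combination of vertices. By Markov's inequality, with probability at least $1-12h$ the isolated vertices have total weight at most $1/2$. In that case, for one choice of sign, the vertices with $\by\pm4\bv\in\mathcal A$ have total weight $\pi\ge1/4$. Moving these vertices shows that $\bx\pm4\pi\bv\in K$. By convexity, $\bx\pm\bv\in K$ for the same sign.
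\end{proof}

\subsection{A potential for a finite sample}

We use the following theorem of \citet{cw}. For a family of dimension $d\ge1$, any $m$ points can be ordered so that every group changes value at most $Cm^{1-1/d}\ln^2(2m)$ times along the order, where $C$ depends only on $A$ and $d$. Repeated points can be placed next to each other.

\begin{lemma}\label{lem:sample}
Let $\bs=(\bc^1,\dots,\bc^m)$ be patterns, with $m\le2^{d+1}T$, and let $h\in[1/(2T),1/2]$. There is a polyhedral convex function $F_{\bs}:\R^k\to[0,\infty]$ with $F_{\bs}(0)=0$, finite only at points with $\|\bx\|_\infty\lesssim m^{1/2-1/(2d)}/h$, such that
\[
\frac1m\sum_{i=1}^m\min\Big\{1,\;\frac{\Gamma_{F_{\bs}}(\bx,\bc^i)}{1+|\ip{\bth}{\bc^i}|}\Big\}\lesssim h
\]
whenever $F_{\bs}(\bx)<\infty$, $\bth\in\partial F_{\bs}(\bx)$ and $\|\bth\|_1\le4T$.
\end{lemma}

\begin{proof}
\emph{Factorization.} Order the sample as in the theorem above. On the sample, each group is then a disjoint union of $\lesssim m^{1-1/d}$ dyadic intervals of indices. Let row $j$ of a matrix $U$ mark the intervals used for group $j$. Let $\bv^i$ mark the dyadic intervals that contain $i$. Then $\bc^i=U\bv^i$ and $\|\bv^i\|_2\lesssim1$. The rows of $U$ have Euclidean norm at most some positive $\gamma\lesssim m^{1/2-1/(2d)}$.

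\emph{A random slope.} Draw $i$ uniformly from $\{1,\dots,m\}$. Independently, draw $s\in T^{-1}\mathbb Z\cap[-9T,9T]$ with probability $1/(\Sigma(1+|s|))$. The normalizing constant satisfies $\Sigma\le1+2T\ln(1+9T)$. Choose a positive rational $\eta$ with $1/\eta\lesssim1/h$ such that $\bv=\eta(\bv^i,s/(9T))$ always has norm at most $h$.

Let $\Omega$ be the intersection of a sufficiently large ball with
\[
\big\{(\by,z):\|U\by\|_\infty\le\gamma\sqrt{2\ln(4k/h)}\big\}.
\]
By a union bound, $\Omega$ has Gaussian measure at least $1-h$. Apply Lemma~\ref{lem:polytope}, and then the linear map $(\by,z)\mapsto(U\by,9Tz)/\eta$, which sends $\bv$ to $(\bc^i,s)$. The image is a polytope $K\subset\R^{k+1}$ whose first $k$ coordinates are $\lesssim\gamma/h$ in absolute value. Every $(\bx,z)\in K$ satisfies
\begin{equation}\label{eq:closed}
\Pr\big(\text{both points }(\bx,z)\pm(\bc^i,s)\text{ lie outside }K\big)\le12h.
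\end{equation}
Translate $K$ so that a point with least last coordinate is at the origin. This preserves \eqref{eq:closed} and at most doubles the coordinate bound. Set $F_{\bs}(\bx)=\min\{z:(\bx,z)\in K\}$, with $\min\emptyset=\infty$.

\emph{Second differences.} Fix $\bx$ and $\bth$ as in the statement. Put $u_i=\ip{\bth}{\bc^i}$ and $r_i=1+|u_i|$, and define the possibly infinite slopes
\[
s_i^-=F_{\bs}(\bx)-F_{\bs}(\bx-\bc^i),\qquad s_i^+=F_{\bs}(\bx+\bc^i)-F_{\bs}(\bx).
\]
Then $s_i^-\le u_i\le s_i^+$ and $s_i^+-s_i^-=\Gamma_{F_{\bs}}(\bx,\bc^i)$. If $s_i^-<s<s_i^+$, both points $(\bx,F_{\bs}(\bx))\pm(\bc^i,s)$ lie strictly below the graph of $F_{\bs}$, and hence outside $K$. So \eqref{eq:closed} gives
\[
\frac1m\sum_i\Pr(s_i^-<s<s_i^+)\le12h.
\]
Let $\lambda_i=\min\{1,(s_i^+-s_i^-)/r_i\}$. The interval $(s_i^-,s_i^+)$ contains an open interval of length $\lambda_ir_i$ that lies within distance $r_i$ of $u_i$. That interval contains at least $T\lambda_ir_i-1$ multiples of $1/T$. Each of them satisfies $|s|\le9T$ and $1+|s|\le2r_i$. Therefore
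\[
\Pr(s_i^-<s<s_i^+)\ge\frac{T\lambda_i-1}{2\Sigma}.
\]
Averaging over $i$ gives $\frac1m\sum_i\lambda_i\le(1+24h\Sigma)/T\lesssim h$.
\end{proof}

\subsection{The wealth inequality}

\begin{lemma}\label{lem:wealth}
For $V\ge4$, we have $\|\nabla H_V(\by)\|_1\le H_V(\by)/2$, and \eqref{eq:wealth} holds.
\end{lemma}

\begin{proof}
The first claim follows from $|\sinh|\le\cosh$. It implies that $R=H_V(\by)+\ip{\nabla H_V(\by)}{\bz}$ is at least $H_V(\by)/2$. For $|z|\le1/2$, Taylor's theorem gives $\cosh(a+z)\le\cosh a+z\sinh a+z^2\cosh a$. Since $z_j^2\le|z_j|$,
\[
H_V(\by+\bz)\le R+H_V(\by)\,\delta/V\le R\,(1+\delta/V)^2.
\]
By \eqref{eq:H}, $H_{V+\delta}\le(1+\delta/V)^{-2}H_V$ pointwise, which finishes the proof.
\end{proof}

\subsection{Partitions and nets}

The next two lemmas follow from standard arguments.

\begin{lemma}\label{lem:cells}
For every probability vector $w$ and integer $n\ge1$, the patterns can be partitioned into at most $An^d$ cells of diameter $\lesssim1/n$ in $\|\cdot\|_w$.
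\end{lemma}

\begin{proof}
Draw $n$ groups independently from $w$, and put two patterns in the same cell if they agree on all of them. There are at most $An^d$ cells. Two patterns at distance more than $\delta$ share a cell with probability at most $e^{-n\delta}$. There are at most $Ak^d$ patterns. So for $\delta=2\ln(1+Ak^d)/n$, some draw separates all such pairs.
\end{proof}

\begin{lemma}\label{lem:net}
There are $c_1,\dots,c_k\in\calC$ with $\ln k\lesssim1$, depending only on $\calC$, $\mu$ and $T$, such that on every $\sigma$-smooth stream with $\sigma\ge T^{-2}$,
\[
\E\sup_{c\in\calC}\min_j\sum_{t=1}^T|c(X_t)-c_j(X_t)|\lesssim1.
\]
\end{lemma}

\begin{proof}
The VC dimension of $\calC$ is bounded in terms of $A$ and $d$ \citep{assouad}. Hence $\calC$ has a $T^{-3}$-net in $L_1(\mu)$ of size polynomial in $T$ \citep{dudley}. Let $\mathcal D$ be the class of functions $|c-c_j|$ with $\mu$-mean at most $T^{-3}$. It also has bounded VC dimension. The relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl} gives, for $Y_1,\dots,Y_n$ i.i.d.\ from $\mu$,
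\[
\E\sup_{f\in\mathcal D}\sum_{i=1}^nf(Y_i)\le C\big(nT^{-3}+\ln2n\big).
\]
We now use the coupling idea of \citet{hrs}. Generate each $X_t$ by rejection sampling from a single i.i.d.\ sequence $Y_1,Y_2,\dots$, accepting a proposal with probability $\sigma$ times the current density at that point. Each proposal is accepted with overall probability $\sigma$. Except with probability $1/T$, at most $n=T\lceil2\sigma^{-1}\ln T\rceil\lesssim T^3$ proposals are used. On this event the stream is a subsequence of $Y_1,\dots,Y_n$. The complementary event contributes at most $1$ to the expectation.
\end{proof}

\subsection{Halfspaces detect local errors}

This lemma uses the Fourier method of \citet{beck}. Fix a smooth function $\varphi:\R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. Divide $[0,1]^d$ into $n=q^d$ equal subcubes $Q$, and let $\varphi_Q$ be the copy of $\varphi$ rescaled to $Q$.

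\begin{lemma}\label{lem:fourier}
For the family of closed halfspaces, there is a constant $C$ depending only on $d$ such that
\begin{equation}\label{eq:fourier}
\sum_Q\Big|\sum_{t=1}^TZ_t\varphi_Q(X_t)\Big|\le C\,n^{1/2+1/(2d)}\,\Err_T.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\sum_tZ_t(\delta_{X_t}-\delta_0)$. For a unit vector $\omega$, put $D_\omega(s)=\nu\{x:\ip{\omega}{x}\le s\}$. Then $|D_\omega|\le2\,\Err_T$, and $D_\omega$ vanishes for $|s|>\sqrt d$. Integration by parts gives $|\hat\nu(r\omega)|=|r|\,|\hat D_\omega(r)|$. By polar coordinates and Plancherel's theorem,
\[
\int_{\R^d}\frac{|\hat\nu(\zeta)|^2}{|\zeta|^{d+1}}\,d\zeta
=\int_{S^{d-1}}\int_0^\infty|\hat D_\omega(r)|^2\,dr\,d\omega\le C\,\Err_T^2.
\]
The left side of \eqref{eq:fourier} equals $\int f\,d\nu$ for some choice of signs in $f=\sum_Q\pm\varphi_Q$. The supports are disjoint, so $\|f\|_2\le1$ and each derivative of $f$ of order $d+1$ has $L_2$ norm at most $Cq^{d+1}$. Hence
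\[
\int|\hat f(\zeta)|^2|\zeta|^{d+1}\,d\zeta\le\|\hat f\|_2\,\big\||\zeta|^{d+1}\hat f\big\|_2\le Cq^{d+1}.
\]
Fourier inversion and the Cauchy--Schwarz inequality now give $\int f\,d\nu\le Cq^{(d+1)/2}\,\Err_T$.
\end{proof}

\end{document}
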